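\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\AW}{\textsc{ApproxWMI}}
\newcommand{\CW}{\textsc{ClauseWeight}}
\newcommand{\Sam}{\textsc{Sample}}
\newcommand{\Ev}{\textsc{Evaluate}}

\title{Approximating Weighted Model Integration on DNF Structures:\\ A Proof by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Weighted model integration} (WMI) asks for the total weight of the solutions of a formula over Boolean and real variables. Abboud, Ceylan, and Dimitrov proved that their algorithm \AW{} is a fully polynomial randomized approximation scheme (FPRAS) for WMI on DNF formulas with concave, factorized weights. Their proof imports a theorem on volumes of unions, which in turn adapts the waiting-time analysis of Karp, Luby, and Madras. We give a short, self-contained proof of the same theorem, for the same algorithm and with the same constants, in which waiting times do not appear. We reward each successful trial with the reciprocal of the number of clauses that its point satisfies, and count the total reward once by trials and once by points. The only concentration tool is the Chernoff inequality for variables in $[0,1]$. The proof also shows that, for $k$ clauses and target error $\epsilon$, the weight and sampling oracles may have error $\epsilon/47$ in place of $\epsilon^2/(47k)$.
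\end{abstract}

\section{Introduction}

\emph{Weighted model counting} expresses probabilistic inference as a weighted sum over the models of a propositional formula. \emph{Weighted model integration} (WMI) adds real variables and linear constraints, so that the sum becomes a sum of integrals \cite{BPV}. Both problems are \#P-hard, even for formulas in \emph{disjunctive normal form} (DNF). On such formulas, however, both can be approximated. Karp, Luby, and Madras \cite{KLM} gave an FPRAS for counting whose number of clause tests is linear in the number of clauses. Abboud, Ceylan, and Dimitrov \cite[Theorem~3]{ACD} obtained the corresponding result for integration with their algorithm \AW.

The algorithm takes a few lines, but its analysis is spread over three papers. The proof in \cite{ACD} reduces to a theorem of Bringmann and Friedrich \cite{BF} on unions of bodies given by inexact oracles. That theorem is proved by carrying the oracle errors through the analysis of \cite{KLM}, which studies how long each sampled point waits for a successful test. These waiting times are unbounded mixtures of geometric variables, and each tail needs its own moment generating function estimate. The oracle errors enter these estimates once per sampled point, and the accumulated loss must then be balanced against the exponent. Can the theorem be proved without any of this?

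We show that it can, starting from two observations. First, if a point satisfies $c$ of the $k$ clauses, then a test against a uniformly chosen clause succeeds with probability $c/k$. If we pay $1/c$ for a success, \emph{every trial earns $1/k$ in expectation, whichever point it tests}. The total reward is also a sum of one term in $[0,1]$ per successful point, and comparing the two counts locates the number of successes. Second, this comparison holds for every distribution of the points. The oracle errors therefore play no role in it, and affect only a single expectation. Our contributions are the following:
\begin{itemize}
\item[--] We prove a two-sided concentration bound for the number of successes by double counting (Lemma~\ref{lem:count}).
\item[--] We deduce an accuracy guarantee for \AW{} under weaker requirements on the oracles than those of \cite{ACD} (Theorem~\ref{thm:general}).
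\item[--] We recover the main theorem of \cite{ACD}, with all of its parameters, as a special case (Theorem~\ref{thm:main}).
\end{itemize}
Complete proofs are in Appendix~\ref{app}. They invoke no result from \cite{ACD,BF,KLM}.

\section{Preliminaries}

We fix notation for formulas and weights, and specify the oracles to which the main theorem refers.

\subsection{Logic and Linear Real Arithmetic}

We consider $n$ real variables and $m$ Boolean variables. A \emph{point} is an element $y=(x,v)$ of $\mathbb{R}^n\times\{0,1\}^m$. An \emph{atom} is a Boolean variable or a linear constraint on the real variables, a \emph{literal} is a possibly negated atom, and a \emph{clause} is a conjunction of literals. The input is a DNF formula $\phi=c_1\lor\dots\lor c_k$, and $A_i$ denotes the set of points satisfying $c_i$. Up to a null set, the linear constraints of $c_i$ define a convex polyhedron $P_i\subseteq\mathbb{R}^n$.

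\subsection{Weighted Model Integration}

A nonnegative weight function $w$ defines the measure $\mu(A)=\sum_v\int \mathbf{1}_A(x,v)\,w(x,v)\,dx$. The \emph{weighted model integral} of $\phi$, assumed to be finite, is
\[
Z=\mu(A_1\cup\dots\cup A_k).
\]
We call $w$ \emph{concave and factorized} if $w(x,v)=w_x(x)\,w_b(v)$, where $w_x$ is concave on each $P_i$ and $w_b$ is a product distribution on $\{0,1\}^m$.

\subsection{Approximations with Guarantees}

Throughout, $0<\epsilon,\delta<1$. An \emph{FPRAS} outputs a value in $[(1-\epsilon)Z,(1+\epsilon)Z]$ with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$, and $1/\delta$.

Clauses are accessed through the three oracles of \cite{BF}, which \cite{ACD} transfers to weighted domains. We call them \emph{reliable, with errors $\epsilon_V,\epsilon_S,\epsilon_P$}, if the following hold for some fixed measurable sets $B_1,\dots,B_k$.
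\begin{itemize}
\item[(V)] \CW$(c_i)$ returns a number $U_i$ with $|U_i-\mu(A_i)|\le\epsilon_V\,\mu(A_i)$.
\item[(S)] If $\mu(A_i)>0$, then \Sam$(c_i)$ returns an independent point of $B_i$ whose density $f_i$ with respect to $\mu$ satisfies $|\mu(B_i)f_i(y)-1|\le\epsilon_S$ on $B_i$.
\item[(P)] \Ev$(c_i,y)$ returns true exactly when $y\in B_i$, and $\mu(A_i\mathbin{\triangle}B_i)\le\epsilon_P\,\mu(A_i)$.
\end{itemize}
The sampling error is multiplicative, as in \cite{ACD} and in inequality~(8) of \cite{BF}.

Oracles with \emph{confidence} $\delta_V,\delta_S,\delta_P$ may also \emph{fail}. Whatever has happened so far, a call replaces the reliable answer by an arbitrary one with probability at most $\delta_V$, $\delta_S$, or $\delta_P$, respectively. \emph{FPRAS oracles} run in time polynomial in the input size and in the reciprocals of the requested error and confidence.

\section{Weighted Model Integration over DNFs}

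We first recall \AW. We then state the two lemmas behind its analysis, and derive the approximation guarantees.

\subsection{The Algorithm \AW}
\label{sec:alg}

Algorithm~\ref{alg} is Algorithm~1 of \cite{ACD} with its two nested loops merged, which does not change the output. We call each iteration a \emph{trial}. As in the original, the run stops before making a test at time $T$, so the number $t$ of trials satisfies $T-1\le t<T$.

\begin{algorithm}[ht]
\caption{\AW{} with budget $T$.}
\label{alg}
\begin{algorithmic}[1]
\State $U_i\gets$ \CW$(c_i)$ for $i=1,\dots,k$
\State $U\gets\sum_i U_i$, \ $N\gets0$ \Comment{return $0$ if $U=0$}
\For{each integer $s$ with $1\le s<T$}
  \If{there is no current point}
    \State choose $i$ with probability $U_i/U$, and let $y\gets$ \Sam$(c_i)$ be the current point \label{line:sample}
  \EndIf
  \State choose $j\in\{1,\dots,k\}$ uniformly
  \If{\Ev$(c_j,y)$}
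    \State $N\gets N+1$, and discard $y$ \Comment{the trial succeeds}
  \EndIf
\EndFor
\State \textbf{return} $\hat Z=TU/(kN)$ \Comment{return $0$ if $N=0$}
\end{algorithmic}
\end{algorithm}

For a concave and factorized $w$, the oracles are built in \cite{ACD} from the convex bodies
\[
K_i=\{(x,d): x\in P_i,\ 0\le d\le w_x(x)\}.
\]
As in that paper, volume estimation and sampling for a \emph{single} convex body are given subroutines (see, e.g., \cite{LV}).

\paragraph{\CW.} Estimate $\vol(K_i)$ and multiply it by $\pi_i$, the probability under $w_b$ that the Boolean literals of $c_i$ hold.

\paragraph{\Sam.} Draw $(x,d)$ almost uniformly from $K_i$. Independently, draw $v$ from $w_b$ with the Boolean literals of $c_i$ forced to hold. Return $(x,v)$.

\paragraph{\Ev.} Check every literal of the clause at the given point.

\subsection{Counting the Reward Twice}
\label{sec:count}

In this subsection the oracles are reliable, $Z>0$, and we condition on the values $U_1,\dots,U_k$. The points drawn in line~\ref{line:sample} are then independent and identically distributed. For such a point $y$, let
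\[
\cov(y)=|\{j: y\in B_j\}|\ge1 \qquad\text{and}\qquad p=\E\big[1/\cov(y)\big].
\]
For the analysis only, give a trial the \emph{reward} $1/\cov(y)$ if it succeeds on the point $y$, and $0$ if it does not succeed.

\begin{example}
Let $k=3$. A point satisfying one clause earns $1$ with probability $\frac13$. A point satisfying two earns $\frac12$ with probability $\frac23$. A point satisfying all three earns $\frac13$ with certainty. The expected reward is always $\frac13$.
\end{example}

Counted by trials, the total reward is about $T/k$. Counted by points, it is about $pN$. The first lemma says that the two counts agree.

\begin{lemma}
\label{lem:count}
For $0<\gamma\le\frac12$, we have $\Pr\big(\,|\sqrt{kpN/T}-1|\ge\gamma\,\big)\le3e^{-\gamma^2T/k}$.
\end{lemma}

Hence the output $TU/(kN)$ is close to $Up$, whatever the oracle errors are. The second lemma compares $Up$ with $Z$.

\begin{lemma}
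\label{lem:mean}
If $\epsilon_V,\epsilon_S,k\epsilon_P\le\eta<1$, then $(1-\eta)^4\le Up/Z\le(1-\eta)^{-4}$.
\end{lemma}

\subsection{\AW{} is an FPRAS}

The two lemmas give a guarantee that holds for every weight function for which the oracles are available.

\begin{theorem}
\label{thm:general}
Suppose that the oracles have errors $\epsilon_V,\epsilon_S\le\frac{\epsilon}{47}$ and $\epsilon_P\le\frac{\epsilon}{47k}$, and confidence $\delta_V,\delta_S,\delta_P$. If
\[
T\ \ge\ T_0:=\frac{8\ln(\frac8\delta)(1+\epsilon)k}{\epsilon^2},
\]
then $Z/(1+\epsilon)\le\hat Z\le(1+\epsilon)Z$, except with probability at most $\frac{3\delta}{8}+k\delta_V+T(\delta_S+\delta_P)$.
\end{theorem}

\begin{proof}[Proof sketch]
The ratio $\hat Z/Z$ is the quotient of $Up/Z$ and $kpN/T$, and the lemmas place both near $1$. A union bound accounts for oracle failures. See Appendix~\ref{app:general}.
\end{proof}

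The theorem of Abboud, Ceylan, and Dimitrov corresponds to one choice of parameters. It is stated in terms of
\[
\tilde\epsilon=\frac{\epsilon-\epsilon_V}{1+\epsilon_V}
\qquad\text{and}\qquad
\tilde C=\frac{(1+\epsilon_S)(1+\epsilon_V)(1+k\epsilon_P)}{(1-\epsilon_V)(1-\epsilon_P)}.
\]

\begin{theorem}[Theorem 3 of \cite{ACD}]
\label{thm:main}
Let $w$ be concave and factorized. Let \CW, \Sam, and \Ev{} be FPRAS oracles whose errors and confidence values satisfy
\begin{enumerate}
\item $\epsilon_V,\epsilon_S\le\frac{\epsilon^2}{47k}$ and $\epsilon_P\le\frac{\epsilon^2}{47k^2}$;
\item $\delta_V\le\frac{\delta}{4k}$ and $\delta_S+\delta_P\le\frac{\delta}{2276\ln(8/\delta)\,k/\epsilon^2}$.
\end{enumerate}
Relative to these oracles, \AW{} with budget
\[
T=\frac{8\ln(\frac8\delta)(1+\tilde\epsilon)k}{\tilde\epsilon^2-8(\tilde C-1)k}
\]
is an FPRAS for WMI on DNF formulas, with error $\epsilon$ and confidence $\delta$.
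\end{theorem}

\begin{proof}[Proof sketch]
Condition~1 gives $T_0\le T\le800\ln(\frac8\delta)k/\epsilon^2$. So Theorem~\ref{thm:general} applies, and Condition~2 keeps its failure probability below $\delta$. See Appendix~\ref{app:main}, which also verifies the subroutines of Section~\ref{sec:alg}.
\end{proof}

Theorem~\ref{thm:general} also lowers the running time. In \cite{ACD}, the three oracles are charged $O^*(m+n^4/\epsilon_V^2)$, $O^*(m+n^3/\epsilon_S^2)$, and $O(m+Wn)$ per call, where $W$ is the clause width and $O^*$ hides logarithmic factors. With these costs, the choice $T=T_0$ and $\epsilon_V=\epsilon_S=\epsilon/47$ gives total time
\[
O^*\Big(\frac{k}{\epsilon^2}\,n^4+\frac{k}{\epsilon^4}\,n^3+\frac{k}{\epsilon^2}(m+Wn)\Big).
\]
The first two terms are smaller than those in \cite{ACD} by a factor of $k^2/\epsilon^2$.

\section{Related Work}

The coverage method is due to Karp and Luby \cite{KL}. The identity $Up=Z$ for exact oracles, on which Lemma~\ref{lem:mean} rests, is a classical part of that method; see \cite{KLM} and \cite[Chapter~28]{Vaz}. Averaging $1/\cov(y)$ over a fixed sample gives an FPRAS with a short proof. However, computing $\cov(y)$ costs $k$ tests per point, so the total number of tests is quadratic in $k$. The self-adjusting algorithm of Karp, Luby, and Madras \cite{KLM}, which is the loop of Algorithm~\ref{alg}, needs only $O(k/\epsilon^2)$ queries for constant $\delta$, and this is optimal in the oracle model \cite{BLNRW}. Our proof uses the classical estimator as an accounting device for the faster algorithm, which never computes it.

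The closest analysis is that of Bringmann and Friedrich \cite{BF}. The oracle model is theirs, and Lemma~\ref{lem:mean} is a condensed form of their inequalities (3)--(8). Their Lemma~4 and Corollary~5 adapt four waiting-time estimates of \cite{KLM}, at the cost of a factor $\tilde C$ per sampled point. This loss is the reason for the requirement $\epsilon_V,\epsilon_S=O(\epsilon^2/k)$. Lemma~\ref{lem:count} replaces all of these estimates, and we have not found its proof in the literature. The convexity inequality that it uses is standard \cite{Hoe}. The bodies $K_i$ and the union bound over oracle failures are taken from \cite{ACD}.

Other work changes the algorithm. For Boolean formulas, Burkhardt, Harris, and Schmitt \cite{BHS} use a different trial and stopping rule, whose accuracy follows from binomial tail bounds. Their bound on the work holds in expectation, needs a separate argument, and has an additional logarithmic factor. Meel, Vinodchandran, and Chakraborty \cite{MVC} estimate unions by maintaining a subsample in one pass. Banerjee et al.\ \cite{Ban} analyze an algorithm of this kind for convex bodies with approximate oracles, and already work with multiplicative sampling errors of order $\epsilon$. These analyses do not concern \AW{} or its budget $T$.

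\section{Summary and Outlook}

We proved that \AW{} is an FPRAS by counting one reward in two ways. Since the count is valid for any distribution of the sampled points, the oracle errors are paid for only once, and this permits coarser oracles. The trials are used only through the fact that their conditional expected reward is constant. It would be interesting to find other rules for choosing the tested clause that keep this property and are cheaper to run.

\appendix
\section{Proofs of Main Results}
\label{app}

\subsection{Proof of Lemma \ref{lem:count}}

For $z>0$ and a random variable $\xi\in[0,1]$, convexity gives $z^\xi\le1+(z-1)\xi$, and therefore
\begin{equation}
\label{eq:chernoff}
\E\big[z^\xi\big]\le e^{(z-1)\E[\xi]}.
\end{equation}

Draw the points $y_1,y_2,\dots$ of line~\ref{line:sample} in advance, independently of the indices $j$. Put $Y_r=\sum_{q=1}^r1/\cov(y_q)$. Each success uses up one point, so the total reward of the run is $Y_N$.

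\paragraph{Counting by trials.} Condition on all the points and on all earlier trials. This determines the current point $y$. The reward of the next trial lies in $[0,1]$ and has mean $\frac{\cov(y)}{k}\cdot\frac1{\cov(y)}=\frac1k$. Applying \eqref{eq:chernoff} to the $t$ trials, from the last to the first, gives
\[
\E\big[z^{Y_N}\mid y_1,y_2,\dots\big]\le e^{(z-1)t/k}.
\]

\paragraph{Counting by points.} For a fixed integer $r\ge0$, the variable $Y_r$ depends only on the points. It is a sum of $r$ independent terms in $[0,1]$, each of mean $p$. The last display and \eqref{eq:chernoff}, now with $1/z$ in place of $z$, give
\begin{equation}
\label{eq:both}
\E\big[z^{Y_N-Y_r}\big]\le e^{(z-1)t/k}\,\E\big[z^{-Y_r}\big]\le\exp\Big((z-1)\frac tk+\Big(\frac1z-1\Big)rp\Big).
\end{equation}

\paragraph{Comparing the counts.} Let $a=T/k$, so that $a-1\le t/k\le a$. For $z=1\pm\gamma$, we have
\[
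(z-1)a+\Big(\frac1z-1\Big)z^2a=-\gamma^2a.
\]
Take $z=1+\gamma$ and $r=\lceil z^2a/p\rceil$. If $pN\ge z^2a$, then $N\ge r$, and so $z^{Y_N-Y_r}\ge1$. By Markov's inequality and \eqref{eq:both}, this has probability at most $e^{-\gamma^2a}$.

Now take $z=1-\gamma$ and $r=\lfloor z^2a/p\rfloor$. If $pN\le z^2a$, then $N\le r$, and again $z^{Y_N-Y_r}\ge1$. This has probability at most $e^{\gamma-\gamma^2a}$. The lemma follows, since $1+e^\gamma<3$. \qed

\subsection{Proof of Lemma \ref{lem:mean}}

Write $\alpha\approx\beta$ for the symmetric relation $(1-\eta)\beta\le\alpha\le\beta/(1-\eta)$. It holds whenever $|\alpha-\beta|\le\eta\beta$. A clause with $\mu(A_i)=0$ has $U_i=\mu(B_i)=0$, and contributes nothing to the sums below. For any other clause and any $y\in B_i$, conditions (V), (P), and (S) give, in this order,
\[
U_if_i(y)\approx\mu(A_i)f_i(y)\approx\mu(B_i)f_i(y)\approx1.
\]
Hence the two quantities
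\[
Up=\sum_i\int_{B_i}\frac{U_if_i}{\cov}\,d\mu
\qquad\text{and}\qquad
\sum_i\int_{B_i}\frac{1}{\cov}\,d\mu=\mu\Big(\bigcup_iB_i\Big)
\]
are within a factor $(1-\eta)^{-3}$ of each other. Finally, $\mu(\bigcup_iB_i)\approx Z$, because these two numbers differ by at most $\sum_i\mu(A_i\mathbin{\triangle}B_i)\le k\epsilon_PZ$. \qed

\subsection{Proof of Theorem \ref{thm:general}}
\label{app:general}

Run the algorithm alongside a copy that makes the same random choices but always receives the reliable answers. The two runs agree unless some call fails, which has probability at most $k\delta_V+T(\delta_S+\delta_P)$. It remains to show that the reliable copy errs with probability at most $3\delta/8$. If $Z=0$, it returns $0$. So assume $Z>0$, and condition on its values $U_1,\dots,U_k$.

Let $\gamma=\epsilon/\sqrt{8(1+\epsilon)}\le\frac14$ and $\eta=\epsilon/47$. Then $\gamma^2T/k\ge\ln(8/\delta)$. By Lemma~\ref{lem:count}, except with probability $3\delta/8$, the number $\sqrt{kpN/T}$ lies between $1-\gamma$ and $1+\gamma\le(1-\gamma)^{-1}$. In that case $N>0$, and Lemma~\ref{lem:mean} gives
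\[
\frac{\hat Z}{Z}=\frac{Up/Z}{kpN/T}\in[\theta^2,\theta^{-2}],
\qquad\text{where }\theta=(1-\gamma)(1-\eta)^2\ge1-\gamma-2\eta.
\]
It remains to check that $\theta\ge1/\sqrt{1+\epsilon}$. This follows from
\[
(\gamma+2\eta)\sqrt{1+\epsilon}\le\Big(\frac1{\sqrt8}+\frac{2\sqrt2}{47}\Big)\epsilon<0.414\,\epsilon<\frac{\epsilon}{1+\sqrt2}\le\sqrt{1+\epsilon}-1.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\paragraph{Parameters.} Condition~1 implies the error bounds of Theorem~\ref{thm:general}. It also gives $\frac{23}{24}\epsilon\le\tilde\epsilon\le\epsilon$ and $1\le\tilde C\le g(\frac{\epsilon^2}{47k})$, where $g(u)=(1+u)^3/(1-u)^2$. The function $g$ is convex on $[0,1)$, with $g(0)=1$ and $g(\frac1{47})<1.1121$. Thus $\tilde C-1\le0.1121\,\epsilon^2/k$, and
\[
\tilde\epsilon^2\ \ge\ \tilde\epsilon^2-8(\tilde C-1)k\ \ge\ (0.918-0.897)\,\epsilon^2\ >\ \epsilon^2/50.
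\]
Since $(1+u)/u^2$ is decreasing for $u>0$, and $1+\tilde\epsilon\le2$, we obtain
\[
T_0\le T\le800\ln(\tfrac8\delta)\,k/\epsilon^2.
\]
Note that $1/(1+\epsilon)\ge1-\epsilon$. By Theorem~\ref{thm:general} and Condition~2, the output therefore lies in $[(1-\epsilon)Z,(1+\epsilon)Z]$ except with probability at most
\[
\frac{3\delta}8+\frac\delta4+\frac{800}{2276}\,\delta<\delta.
\]
The algorithm makes at most $k+2T$ oracle calls, and Conditions~1 and~2 ask only for inverse-polynomial errors and confidence values. So it runs in polynomial time.

\paragraph{Subroutines.} Finally, we check that the subroutines of Section~\ref{sec:alg} are oracles of the required kind. The set $K_i$ is convex because $w_x$ is concave, so the convex body subroutines apply to it. \Ev{} is exact, so (P) holds with $B_i=A_i$. By factorization and Fubini's theorem,
\[
\mu(A_i)=\pi_i\int_{P_i}w_x(x)\,dx=\pi_i\vol(K_i).
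\]
Hence a volume estimate with relative error $\epsilon_V$ gives (V).

Suppose that the density of $(x,d)$ on $K_i$ is within a factor $1\pm\epsilon_S$ of $1/\vol(K_i)$. Integrating out $d$ shows that the density of $(x,v)$ on $A_i$ is within the same factor of
\[
\frac{w_x(x)}{\vol(K_i)}\cdot\frac{w_b(v)}{\pi_i}=\frac{w(x,v)}{\mu(A_i)},
\]
which is (S). Each of these two oracles fails only when its single convex body call fails, so it inherits the confidence of that call. \qed

\end{document}
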